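# The Inverse {0,1}-Knapsack Problem with Small Weights: Fixed-Parameter Algorithms and an Almost Linear Reduction from 3-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the inverse {0,1}-knapsack problem, integer profits must be changed as little as possible, by integer amounts, to make a prescribed packing optimal. Roland, Figueira and De Smet gave a pseudo-polynomial time algorithm under the $L_\infty$ norm. Under the $L_1$ norm, they proved **co-NP**-hardness and left the existence of such an algorithm open. This paper treats the $L_p$ norm, for every fixed integer $p\geqslant1$, in terms of the largest item weight $\omega$. Up to a factor polynomial in the bit length of the numbers, an instance with $n$ items is solved in time $n+2^{O(\omega\log\omega)}$ for $p=1$, and in time $n+2^{O(\omega\log^3\omega)}$ for $p\geqslant2$. Conversely, 3-SAT with $m$ clauses is reduced to instances with polynomially bounded data and $\omega\leqslant m^{1+o(1)}$. Hence there is no pseudo-polynomial time algorithm unless $\mathbf P=\mathbf{NP}$, and the exponent cannot be lowered to $\omega^{1-\varepsilon}$ unless 3-SAT is solvable in time $2^{m^{1-\varepsilon+o(1)}}$.

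## 1 Introduction

Inverse optimization starts from a feasible solution and looks for the objective function closest to a given one that makes this solution optimal (see Heuberger, 2004). Roland et al. (2011) studied this question for the {0,1}-knapsack problem with integer profits. Under $L_\infty$, they proved **co-NP**-completeness and reduced the problem to a logarithmic number of knapsack computations. Under $L_1$, they showed that the decision problem is **co-NP**-hard and lies in $\Sigma_2^{\mathbf P}$ (their Theorems 4.3 and 4.4), and they gave an integer program of pseudo-polynomial size. They doubted that a pseudo-polynomial time algorithm exists. Their reduction, however, needs large weights, and their program has a growing number of integer variables even when the weights are bounded.

Later work has clarified several neighbouring models. With real adjustments, inverse mixed integer programming is **co-NP**-complete (Bulut and Ralphs, 2021). With a partially prescribed solution and bounds on the profits, the inverse knapsack problem is $\Sigma_2^{\mathbf P}$-complete (Grüne et al., 2026). Ley and Merkert (2026) study integer adjustments under $L_1$ for many problems, and show in particular that integrality changes the optimal value for the knapsack problem. For the forward problem, the largest weight $\omega$ has become a standard parameter: Bringmann (2024) and Jin (2024) obtain the running time $\widetilde O(n+\omega^2)$. This carries over to the inverse problem under $L_\infty$, up to a logarithmic factor. Under $L_1$, we know of no earlier polynomial bound even for constant $\omega$.

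Small weights arise naturally. When a laboratory allocates instrument time, each proposal asks for a few days, while the proposals are numerous and their scores may be finely graded. An algorithm that measures how far the scores are from justifying an allocation should then confine its exponential effort to the durations.

This paper gives such algorithms for every fixed integer $p\geqslant1$, together with a reduction from 3-SAT that nearly matches their exponents. In the table below, $W$ is the capacity and $U$ is the total weight of all items. The running times are deterministic and omit a factor polynomial in the bit length of the numbers.

| Norm | Parameter | Running time (Theorems 3.5 and 4.4) | Parameter for $m$ clauses (Theorem 5.4) |
|---|---|---|---|
| $L_1$ | $\omega$ | $n+2^{O(\omega\log\omega)}$ | at most $m^{1+o(1)}$ |
| $L_1$ | $U$ | $n+2^{O(\sqrt U\log U)}$ | at most $m^{2+o(1)}$ |
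| $L_p$, $p\geqslant2$ | $\omega$ | $n+2^{O(\omega\log^3\omega)}$ | at most $m^{1+o(1)}$ |
| $L_p$, $p\geqslant2$ | $W$ | $n+2^{O(W\log^3W)}$ | at most $m^{1+o(1)}$ |

In each row, saving a fixed power of the parameter in the exponent would solve 3-SAT in time $2^{O(m^{1-\varepsilon})}$ for some $\varepsilon>0$. Such results are usually phrased under the Exponential Time Hypothesis (Impagliazzo et al., 2001). A refutation of that hypothesis has recently been claimed, as reported by Dhar et al. (2026). We therefore do not assume it, and state an unconditional reduction instead.

The constructions also show that the problem is strongly **NP**-hard and, by a theorem of Grüne and Wulf (2025), that its decision version is $\Sigma_2^{\mathbf P}$-complete. This closes the gap between the two theorems of Roland et al. No priority is claimed for these two qualitative consequences, which we have not compared with the full text of Ley and Merkert (2026). The contribution of this paper is the quantitative picture in the table.

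Section 2 fixes the notation and recalls the tools. Sections 3 and 4 present the algorithms under $L_1$ and $L_p$. Section 5 contains the reduction, and Section 6 lists the remaining questions.

## 2 Concepts, Definitions and Notation

Let $J=\{1,\dots,n\}$ be a set of items with profits $c_j\in\mathbb N_0$ and weights $w_j\in\mathbb N_0$. Let $X=\{x\in\{0,1\}^n: w^Tx\leqslant W\}$, and let $x^0\in X$. Put $J^1=\{j:x^0_j=1\}$ and $J^0=J\setminus J^1$. For a fixed integer $p\geqslant1$, the problem is

$$
\begin{array}{rl}
\min & \sum_{j\in J}|c_j-d_j|^p\\
\text{subject to:} & d^Tx\leqslant d^Tx^0,\quad x\in X\\
& d\in\mathbb N_0^n .
\end{array}\tag{IKP-$p$}
$$

We assume $1\leqslant w_j\leqslant W$. Indeed, items heavier than $W$ and weightless items of $J^1$ keep their profits, while weightless items of $J^0$ must receive profit zero. Put

$$\omega=\max\{2,w_1,\dots,w_n\},\qquad U=\sum_j w_j,\qquad C=\sum_j c_j,\qquad B=\log(n+C+W+2).$$

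Logarithms are binary, and hidden constants may depend on $p$. We write $z^+=\max\{z,0\}$ and, for any vector $g$, $g(Y)=\sum_{j\in Y}g_j$.

The *signed weight* $a_j$ is $w_j$ for $j\in J^0$ and $-w_j$ for $j\in J^1$. Likewise, the *gain vector* of $d$ has entries $d_j$ on $J^0$ and $-d_j$ on $J^1$. Let $\gamma$ be the gain vector of $c$, and let $s=W-w(J^1)\geqslant0$.

**Definition 2.1** (Exchanges and admissible vectors). *An exchange is a set $Y\subseteq J$ with $a(Y)\leqslant s$. It is irreducible if it is not the disjoint union of two nonempty exchanges. It is improving for $g\in\mathbb Z^n$ if $g(Y)>0$. The vector $g$ is admissible if it has no improving exchange.*

The exchanges are exactly the sets on which a feasible solution can differ from $x^0$. Thus $x^0$ is optimal for $d$ if and only if the gain vector of $d$ is admissible.

The items with the same signed weight $a$ form a *class*, of size $n_a$. There are $\kappa\leqslant\min\{n,2\omega\}$ nonempty classes. The items of a class are named $(a,1),\dots,(a,n_a)$ so that $\gamma_{a,1}\geqslant\dots\geqslant\gamma_{a,n_a}$. A vector $g$ is *sorted* if $g_{a,1}\geqslant\dots\geqslant g_{a,n_a}$ in every class. Finally, put

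$$\nu_a=\min\{n_a,2\omega\},\qquad \mu=1+\min\{n,2\omega\},\qquad \Phi_p(u)=\sum_{j\in J}\big((\gamma_j-u_j)^+\big)^p .$$

**Lemma 2.2.**

1. *For an admissible $u$, define $d(u)_j=\min\{c_j,u_j\}^+$ on $J^0$ and $d(u)_j=\max\{c_j,-u_j\}$ on $J^1$. Then $d(u)$ is feasible for IKP-$p$ and costs at most $\Phi_p(u)$.*
2. *The optimal value of IKP-$p$ is the minimum of $\Phi_p$ over the admissible vectors. It is attained by some $g\leqslant\gamma$. Every such minimizer, called an optimal gain vector, satisfies $|g_j|\leqslant2C$.*
3. *Sorting an optimal gain vector within each class gives an optimal gain vector.*

*Proof.* (1) The componentwise minimum of $u$ and $\gamma$ is admissible. Raising its negative entries on $J^0$ to zero preserves admissibility, because deleting items of $J^0$ from an exchange leaves an exchange. The result is the gain vector of $d(u)$. Its $j$-th entry differs from $\gamma_j$ by at most $(\gamma_j-u_j)^+$.

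(2) The gain vector of a feasible $d$ is admissible, and its value under $\Phi_p$ is at most the cost of $d$. With (1), this shows that the two minima agree. Taking the minimum with $\gamma$ does not change $\Phi_p$. Setting all profits on $J^0$ to zero is feasible and costs at most $C^p$, so $0\leqslant\gamma_j-g_j\leqslant C$.

(3) Permutations within a class preserve admissibility. Suppose that $i<i'$ and $g_{a,i}<g_{a,i'}$, and swap these entries. The two new deviations from $\gamma$ lie between the two old ones and have the same sum. Hence they are nonnegative, and by convexity the cost does not increase. □

The next lemma is a standard partial sum argument (compare Eisenbrand and Weismantel, 2020).

**Lemma 2.3.** *An irreducible exchange has at most $2\omega$ items. Consequently, a sorted vector $u$ is admissible if and only if*

$$\sum_a\sum_{i=1}^{m_a}u_{a,i}\leqslant0\quad\text{for all integers }0\leqslant m_a\leqslant\nu_a\text{ with }\sum_a a\,m_a\leqslant s.\tag{1}$$

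*There are at most $\mu^\kappa$ such inequalities.*

*Proof.* Let $Y$ be irreducible with $|Y|\geqslant2$. No nonempty proper subset of $Y$ has signed weight zero, since it could be split off. If $a(Y)\leqslant-\omega$, a negative item could be split off. If $a(Y)>\omega$, then $s>\omega$ and a positive item could be split off. Hence $a(Y)\in(-\omega,\omega]$.

List the items of $Y$ by taking a positive item when the current signed sum is at most zero, and a negative item otherwise. When the required sign is unavailable, append all remaining items; the sums then move monotonically to $a(Y)$. All partial sums lie in $(-\omega,\omega]$. Those of lengths $0,\dots,|Y|-1$ are distinct, so $|Y|\leqslant2\omega$.

The inequalities (1) are clearly necessary. If $u$ is not admissible, an improving exchange of minimum weight is irreducible. It therefore has $m_a\leqslant\nu_a$ items in each class $a$. Since $u$ is sorted, these numbers violate (1). □

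The algorithms use three classical results.

- **Ellipsoid method** (Grötschel et al., 1988). A rational linear program given by a separation oracle can be solved, or found infeasible, in oracle time polynomial in its dimension and in the largest encoding length of its objective and of a single constraint.
- **Proximity** (Hochbaum and Shanthikumar, 1990). Consider a polytope in $\mathbb R^N$ that contains an integer point and is defined by an integer system whose matrix has all subdeterminants at most $\Delta$ in absolute value. For a separable convex function, every minimizer over the polytope is within $L_\infty$ distance $N\Delta$ of a minimizer over its integer points.
- **Integer programming** (Kannan, 1987). An integer linear program with $N$ variables can be solved in time $(2N)^{O(N)}$ times a polynomial in its encoding length.

## 3 The Inverse {0,1}-Knapsack Problem under $L_1$

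This section shows that one integer variable per class suffices, after a bounded amount of guessing.

### 3.1 Problem Definition

By Lemma 2.2, IKP-1 asks for an admissible $g\leqslant\gamma$ that minimizes $\sum_j(\gamma_j-g_j)$. In this form, moving a unit of adjustment from one item to another does not change the cost.

### 3.2 Some Theoretical Results

**Theorem 3.1.** *For $p=1$, there is a sorted optimal gain vector $g$ such that, in every class and for some integers $\theta_a$ and $1\leqslant r_a\leqslant\ell_a\leqslant n_a$,*

$$g_{a,i}=\begin{cases}\theta_a+1,& i\leqslant r_a,\\ \theta_a,& r_a<i\leqslant\ell_a,\\ \gamma_{a,i},& i>\ell_a.\end{cases}\tag{2}$$

*Proof.* Choose an optimal gain vector $g$ that minimizes $\sum_jg_j^2$. By Lemma 2.2, it may be assumed sorted.

Suppose that two items $j,j'$ of one class satisfy $g_j<\gamma_j$ and $g_{j'}\geqslant g_j+2$. Obtain $g'$ by adding one to $g_j$ and subtracting one from $g_{j'}$. Then $g'\leqslant\gamma$, and the cost is unchanged. The gain of an exchange $Y$ increases only if $j\in Y$ and $j'\notin Y$. In that case $Y'=(Y\setminus\{j\})\cup\{j'\}$ is an exchange, and

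$$g'(Y)=g(Y)+1\leqslant g(Y')-1<0 .$$

So $g'$ is an optimal gain vector with a smaller sum of squares, which is impossible.

Put $\theta_a=g_{a,1}-1$. We have shown that every entry of the class below $\theta_a$ agrees with $\gamma$. Let $r_a$ count the entries equal to $\theta_a+1$, and let $\ell_a$ count those that are at least $\theta_a$. □

Both algorithms optimize over families of vectors of the following kind.

**Definition 3.2** (Template). *A template with variables $y_1,\dots,y_N$ assigns to each item $(a,i)$ with $i\leqslant\nu_a$ an expression $\beta$ or $y_k+\beta$, where the integer $\beta$ may depend on the item and $|\beta|\leqslant C+1$. Each variable occurs in one class only. The items $(a,i)$ with $i>\nu_a$ receive the expression of $(a,\nu_a)$. This defines a vector $u(y)$.*

*Solving the template means minimizing $\Phi_p(u(y))$ over all $y\in\mathbb Z^N$ such that $\|y\|_\infty\leqslant2C+1$ and $u(y)$ is sorted and admissible, or reporting that no such $y$ exists.*

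**Lemma 3.3.** *Let $p\geqslant1$ be a fixed integer. After a preprocessing step that takes time $nB^{O(1)}$, any template with $N$ variables can be solved in time $(N\mu)^{O(N)}\mu^{O(\kappa)}B^{O(1)}$.*

*Proof.* The preprocessing sorts the classes and stores, for each class, the prefix sums of $\gamma_{a,i},\gamma_{a,i}^2,\dots,\gamma_{a,i}^p$.

The constraints on $y$ are the $2N$ bounds, at most $\kappa\mu$ inequalities expressing that $u(y)$ is sorted, and the inequalities (1). The coefficients of the variables are integers of absolute value at most $\mu$. All subdeterminants are therefore bounded by $\Delta=(N\mu)^N$.

The objective is a constant plus $\sum_kf_k(y_k)$, where each $f_k$ is convex and integer-valued on $\mathbb Z$. For an integer $z$ with $O(B)$ bits, the sum $\sum_{i>\nu_a}((\gamma_{a,i}-z)^+)^p$ is obtained from the prefix sums by binary search and the binomial theorem. Hence $f_k(z)$ can be computed in time $\mu B^{O(1)}$, and the constant in time $\kappa\mu B^{O(1)}$.

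Replace $f_k$ by its linear interpolation between consecutive integers. On the range of $y_k$, this is the maximum of the secants through $(z,f_k(z))$ and $(z+1,f_k(z+1))$, for integers $|z|\leqslant2C+1$. Introduce a variable $v_k$ bounded below by these secants. The continuous relaxation becomes a linear program in $(y,v)$ with objective $\sum_kv_k$. To separate a point, check the explicit constraints and, for each $k$, the secant with $z=\lfloor y_k\rfloor$. The ellipsoid method thus finds an optimum $\hat y$, or detects infeasibility, in time polynomial in $N$, $\mu^\kappa$ and $B$.

By proximity, we may add the condition $\|y-\hat y\|_\infty\leqslant N\Delta$ without changing the integer optimum. Only $O(N\Delta)$ secants per variable are then needed. What remains is an integer linear program with $2N$ variables and encoding length polynomial in $N\Delta$, $\mu^\kappa$ and $B$. Kannan's algorithm solves it within the stated time. □

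### 3.3 A Fixed-Parameter Algorithm

*Sketch of the algorithm.* Only the first $\nu_a$ items of a class occur in (1). It is therefore enough to guess $r_a$ and $\ell_a$ up to $\nu_a$, and to leave the levels $\theta_a$ as variables.

**Algorithm 1** Optimal adjustment under $L_1$.

1. Perform the preprocessing of Lemma 3.3.
2. For every choice of integers $1\leqslant r_a\leqslant\ell_a\leqslant\nu_a$, one pair per class, solve the template with variables $\theta_a$ that is given by (2) for $i\leqslant\nu_a$.
3. Return $d(u)$, where $u$ is the best vector found.

**Theorem 3.4.** *Algorithm 1 returns an optimal solution of IKP-1.*

*Proof.* Take $g$ from Theorem 3.1. The template for $\min\{r_a,\nu_a\}$ and $\min\{\ell_a,\nu_a\}$ contains the vector $u_{a,i}=g_{a,\min\{i,\nu_a\}}$, and $|\theta_a|\leqslant2C+1$. This vector is sorted, and it is admissible by Lemma 2.3. Since $u\geqslant g$, we have $\Phi_1(u)\leqslant\Phi_1(g)$. Every vector found by the algorithm is admissible, so Lemma 2.2 completes the proof. □

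**Theorem 3.5.** *Algorithm 1 runs in time $(n+\mu^{O(\kappa)})B^{O(1)}$. This is bounded both by $(n+2^{O(\omega\log\omega)})B^{O(1)}$ and by $(n+2^{O(\sqrt U\log U)})B^{O(1)}$.*

*Proof.* There are at most $\mu^{2\kappa}$ templates, each with $\kappa<\mu$ variables, so Lemma 3.3 gives the first bound. The second follows from $\kappa<\mu\leqslant2\omega+1$. For the third, $k$ distinct positive weights sum to more than $k^2/2$. Hence $\kappa\leqslant2\sqrt{2U}$, while $\mu\leqslant U+1$. □

## 4 The Inverse {0,1}-Knapsack Problem under $L_p$

This section replaces Theorem 3.1 by a property that all sorted admissible vectors share, whatever the norm.

### 4.1 Problem Definition

Let $p\geqslant2$. The objective now favours spreading the adjustment, and Theorem 3.1 fails. For example, take

$$w=(2,1,1),\qquad W=2,\qquad c=(9,8,4),\qquad x^0=(1,0,0).$$

The unique optimum is $d=(10,7,3)$. The third profit is lowered although another item of its class remains far above it.

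Lemma 2.3 alone leaves up to $4\omega^2$ variables. The aim is to reduce this number to almost $\omega$.

### 4.2 Some Theoretical Results

We use a theorem of Scherk (1955). Let $S_1,S_2$ be finite subsets of an abelian group that contain $0$, and suppose that $0+0$ is the only representation of $0$ in $S_1+S_2$. Then $|S_1+S_2|\geqslant|S_1|+|S_2|-1$. The following consequence is known in zero-sum theory (see Geroldinger and Halter-Koch, 2006, Chapter 5).

**Lemma 4.1.** *Let $q,t\geqslant1$. Consider $q$ integers among which no residue modulo $q$ occurs more than $t$ times. Then some nonempty selection of at most $t$ of them has a sum divisible by $q$.*

*Proof.* Suppose not. Then no residue is zero. Distribute the $q$ residues among $t$ sets so that no set receives a residue twice, and add $0$ to each set. In the sum $S_1+\dots+S_t$ of the resulting sets, $0$ has only the trivial representation. Repeated use of Scherk's theorem gives $|S_1+\dots+S_t|\geqslant q+1$, which is impossible in $\mathbb Z/q\mathbb Z$. □

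The next theorem states that every class can be levelled after a short initial part without destroying the optimality of $x^0$. Its proof trades inefficient items for efficient ones of the same total weight. This idea comes from proximity results for the forward problem (Chen et al., 2024; Bringmann, 2024; Jin, 2024). Short sums modulo a reference value are also used for such trades by Chen et al. (2026).

Put $D=66\,\omega(2+\log\omega)^2$.

**Theorem 4.2.** *Let $g$ be sorted and admissible. There are integers $1\leqslant h_a\leqslant\nu_a$ with $\sum_ah_a\leqslant D$ such that the vector*

$$u_{a,i}=g_{a,\min\{i,h_a\}}$$

*is admissible.*

*Proof.* Order all items by nonincreasing $g_j/w_j$, breaking ties first by class and then by the index within the class. Let $\operatorname{pos}(j)$ be the position of item $j$. Within a class, this order agrees with the numbering.

*Choice of $h$.* Place two classes $a,a'$ in the same *group* if they have the same sign and $\lfloor\log|a|\rfloor=\lfloor\log|a'|\rfloor$. Fix a group and a power of two $t$ with $1\leqslant t\leqslant2\omega$. Among the classes of the group with at least $t$ items, select the $\lceil3\omega/t\rceil$ whose $t$-th items come first, or all of them if there are fewer. Call the selected classes *$t$-leaders*. For $t>2\omega$ there are no $t$-leaders.

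Let $t_a$ be the smallest power of two $t\geqslant1$ for which $a$ is not a $t$-leader, and set

$$h_a=\min\{\nu_a,3t_a\}.$$

*Size of $h$.* The classes with $t_a=1$ contribute at most $6\omega$ to $\sum_ah_a$. Any other class is a $t$-leader for $t=t_a/2$, and contributes at most $6t$. One group and one value of $t$ thus account for at most $6t\lceil3\omega/t\rceil\leqslant30\omega$. There are at most $2(1+\log\omega)$ groups and $2+\log\omega$ values of $t$. Hence $\sum_ah_a\leqslant D$.

*Admissibility.* The vector $u$ is sorted, and $u\geqslant g$. Suppose that $u$ has an improving exchange. Choose one, $Y$, that minimizes $w(Y)$ and, subject to this, minimizes

$$\Psi(Y)=\sum_{j\in Y}w_j\operatorname{pos}(j).$$

Then $Y$ is irreducible, so $|Y|\leqslant2\omega$. Moreover, $Y$ meets each class in an initial segment. Otherwise, replacing an item by an earlier one of its class would lower $\Psi$ without lowering the gain.

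Since $g(Y)\leqslant0<u(Y)$, the set $Y$ has more than $h_a$ items in some class $a$. It has at most $\nu_a$ items there, so $h_a=3t$ with $t=t_a$. In particular, $t\leqslant2\omega$ and $n_a\geqslant t$.

As $a$ is not a $t$-leader, its group has exactly $\lceil3\omega/t\rceil$ $t$-leaders. Take the first $t$ items of each. This gives at least $3\omega$ items, all of which precede $(a,t)$. At least $\omega\geqslant|a|$ of them lie outside $Y$.

Distinct weights in the group differ by less than $|a|$. Hence each residue modulo $|a|$ occurs at most $t$ times among the weights of these items. By Lemma 4.1, there is a nonempty set $Z$ of at most $t$ of them, disjoint from $Y$, with $w(Z)=z|a|$ for an integer $z$. Every weight in the group is below $2|a|$, so $1\leqslant z<2t$.

The set $Z'=\{(a,t+1),\dots,(a,t+z)\}$ is therefore contained in $Y$. It has the same weight and the same signed weight as $Z$. For $j\in Z$ and $j'\in Z'$,

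$$\frac{u_j}{w_j}\geqslant\frac{g_j}{w_j}\geqslant\frac{g_{a,t}}{|a|}=\frac{u_{a,t}}{|a|}\geqslant\frac{u_{j'}}{w_{j'}},$$

so $u(Z)\geqslant u(Z')$. Thus $(Y\setminus Z')\cup Z$ is an improving exchange of weight $w(Y)$. Every item of $Z$ precedes every item of $Z'$, so this exchange has a smaller value of $\Psi$. This contradicts the choice of $Y$. □

### 4.3 A Fixed-Parameter Algorithm

*Sketch of the algorithm.* The numbers $h_a$ depend on the unknown optimum, so all possibilities are tried. The order and the leaders need not be guessed, because every template enforces all the inequalities (1).

**Algorithm 2** Optimal adjustment under $L_p$.

1. Perform the preprocessing of Lemma 3.3.
2. For every choice of integers $1\leqslant h_a\leqslant\nu_a$ with $\sum_ah_a\leqslant D$, solve the template $u_{a,i}=y_{a,\min\{i,h_a\}}$.
3. Return $d(u)$, where $u$ is the best vector found.

**Theorem 4.3.** *For every integer $p\geqslant1$, Algorithm 2 returns an optimal solution of IKP-$p$.*

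*Proof.* Apply Theorem 4.2 to a sorted optimal gain vector $g$. The resulting vector $u$ is sorted and admissible, and $|u_j|\leqslant2C$. It is thus feasible for one of the templates. Since $u\geqslant g$, we have $\Phi_p(u)\leqslant\Phi_p(g)$, and Lemma 2.2 applies. □

**Theorem 4.4.** *For every fixed integer $p\geqslant1$, Algorithm 2 runs in time $(n+2^{O(\omega\log^3\omega)})B^{O(1)}$, and hence in time $(n+2^{O(W\log^3W)})B^{O(1)}$.*

*Proof.* The vector $h$ is determined by the set of its partial sums, which is a subset of $\{1,\dots,\lfloor D\rfloor\}$. There are therefore at most $2^D$ templates. By Lemma 3.3, each takes time $2^{O(D\log\omega)}B^{O(1)}$. Finally, $\omega\leqslant\max\{2,W\}$. □

## 5 An Almost Linear Reduction from 3-SAT

This section first reduces an auxiliary blocking problem to the inverse problem. It then encodes sparse graphs in the blocking problem with numbers of almost linear magnitude.

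### 5.1 Problem Definition

**The Inverse Decision Problem under $L_p$ (IKDP-$p$)**

INSTANCE: An instance of IKP-$p$ and a bound $K\in\mathbb N_0$.

QUESTION: Is the optimal value at most $K$?

**The Blocking Decision Problem (BDP)**

INSTANCE: A finite set $I$, integers $t\geqslant2$, $b^*\geqslant0$ and $0\leqslant k\leqslant|I|$, and integer sizes $2\leqslant\alpha_j\leqslant t$ and values $b_j\geqslant0$ for $j\in I$. It is promised that $b(Y)\leqslant b^*$ whenever $\alpha(Y)=t$.

QUESTION: Call $Y\subseteq I$ *critical* if $\alpha(Y)=t$ and $b(Y)=b^*$. Is there a set of at most $k$ elements that meets every critical set?

### 5.2 Some Theoretical Results

The first lemma protects items by making copies of them, a familiar device in interdiction (see Grüne and Wulf, 2025).

**Lemma 5.1.** *For every fixed integer $p\geqslant1$, BDP reduces in polynomial time to IKDP-$p$, with $\omega\leqslant t$ and all numbers polynomial in $|I|$, $t$, $b(I)$ and $b^*$. If $p=1$, there are at most $2|I|+1$ items. If $p\geqslant2$, then $W=t$ and $x^0$ contains a single item.*

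*Proof.* Put $\Lambda=b(I)+k+2$ and $P=\Lambda t+b^*-1$. Each $j\in I$ becomes an item of $J^0$ with weight $\alpha_j$ and profit $c_j=\Lambda\alpha_j+b_j$. For $Y\subseteq I$ with $\alpha(Y)\leqslant t$,

$$c(Y)=P+1\ \text{ if $Y$ is critical},\qquad c(Y)\leqslant P\ \text{ otherwise}.\tag{3}$$

Indeed, this follows from the promise when $\alpha(Y)=t$, and $c(Y)\leqslant\Lambda t-2$ when $\alpha(Y)<t$. Note also that an adjustment of cost at most $K$ changes at most $K$ profits.

*Case $p=1$.* Let $J^1$ consist of $k+1$ new items of weight $t-1$ and profit $P$. Set $W=(k+1)(t-1)+1$ and $K=k$.

Suppose that $H$ meets all critical sets and $|H|\leqslant k$. Obtain $d$ by lowering each profit in $H$ by one. Consider a feasible solution that omits $i$ items of $J^1$ and meets $I$ in $Y$. Then $\alpha(Y)\leqslant i(t-1)+1$, and we must show that $d(Y)\leqslant iP$. For $i=0$ the set $Y$ is empty. For $i=1$ the claim follows from (3). For $i\geqslant2$, we have $\Lambda(i-1)-b(I)\geqslant i$, and therefore

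$$d(Y)\leqslant i\Lambda t-\Lambda(i-1)+b(I)\leqslant i(\Lambda t-1)\leqslant iP .$$

Conversely, a feasible adjustment of cost at most $k$ leaves some item of $J^1$ unchanged. That item can be traded for any critical set. By (3), every critical set must contain a changed item.

*Case $p\geqslant2$.* Set $W=t$ and $K=k^p+k$. Let $J^1$ consist of one item, numbered $0$, with weight $t$ and profit $P-k\geqslant0$. Add to $J^0$ another $K+1$ items of weight $t$ and profit $P$.

Given $H$ as above, raise the profit of item $0$ by $k$ and lower each profit in $H$ by one. This costs at most $K$, and it makes $x^0$ optimal by (3).

Conversely, a feasible adjustment of cost at most $K$ leaves one of the $K+1$ added items unchanged, so $d_0\geqslant P$. Since $(k+1)^p>K$, in fact $d_0=P$. This uses $k^p$ of the budget, so at most $k$ other profits change. By (3), the changed items meet every critical set. □

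The second lemma draws a sparse graph in a grid of high dimension. Such drawings are standard in geometric lower bounds (de Berg et al., 2020). The proof is a greedy version of routing through random intermediate points (Valiant and Brebner, 1981).

**Lemma 5.2.** *Let $G=(V,E)$ have maximum degree at most three, with $|V|\geqslant2$. Put*

$$\delta=\lceil\sqrt{\log|V|}\,\rceil,\qquad q=2^\delta,\qquad T=12\delta^2q,\qquad Q=\{0,\dots,q-1\}^\delta .$$

*In polynomial time, one can subdivide every edge an even number of times, obtaining a graph $G'=(V',E')$, and find a map $\pi:V'\to Q$ with two properties. Adjacent vertices have images at $L_1$ distance at most one, and every point has at most $T$ preimages.*

*Proof.* We have $|V|\leqslant|Q|\leqslant|V|\,2^{O(\sqrt{\log|V|})}$. Define $\pi$ injectively on $V$. Each edge $e$ will receive a meeting point $z(e)\in Q$. An *end* is a pair $(e,v)$ with $v\in e$. For $0\leqslant i\leqslant\delta$, its *$i$-th corner* is the point that takes its first $i$ coordinates from $z(e)$ and the others from $\pi(v)$.

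Treat the edges one at a time. Call a point *$i$-full* if it is already the $i$-th corner of more than $6\delta$ ends. Let $(e,v)$ be an end of the current edge, and let $i\geqslant1$. If $z(e)$ is uniform in $Q$, the $i$-th corner is uniform among the $q^i$ points that share their last $\delta-i$ coordinates with $\pi(v)$. Any end whose $i$-th corner is one of these points has its vertex on one of them. There are at most $3q^i$ such ends. The corner is thus $i$-full with probability at most $3/(6\delta+1)$.

A union bound over the two ends and the $\delta$ indices shows that some $z(e)$ avoids all these events. It is found by trying all points of $Q$. With these choices, every point is the $i$-th corner of at most $6\delta+2\leqslant8\delta$ ends. The same bound holds trivially for $i=0$.

For each end, join corner $i-1$ to corner $i$ by a straight segment in direction $i$, possibly of length zero. A segment in direction $i$ through a given point starts at one of the $q$ points of the same line. Hence every point lies on at most $8\delta^2q$ segments.

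The segments of the two ends of $e=v_1v_2$ form a walk with unit steps from $\pi(v_1)$ through $z(e)$ to $\pi(v_2)$. If the number of steps is even, repeat the first point. Replace $e$ by a path with one new vertex for each inner term of the walk, and let $\pi$ map that vertex to that term. The number of new vertices is even. A point carries at most $8\delta^2q$ vertices from segments, three from repetitions and one from $V$. This is at most $T$ in total. □

The third lemma turns the drawing into numbers. Unwanted subsets are excluded by the strict convexity of the squared norm, as in the construction of Behrend (1946). Behrend sets have been used to keep numbers small in subset sum reductions, for example by Abboud et al. (2019). Here the squared norms are placed in the values, so they do not enlarge the sizes.

**Lemma 5.3.** *Given $G'$ and $\pi$ from Lemma 5.2, one can compute in polynomial time sizes, values, $t$ and $b^*$ for BDP on $I=V'\cup E'$. They satisfy the promise, and the critical sets are exactly the triples $\{v_1,v_2,e\}$ with $e=v_1v_2\in E'$. Moreover, $t=O(T^3(2q)^\delta)$, and all values are at most $b^*=2\delta q^2$.*

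*Proof.* Give each vertex a colour $\tau(v)\in\{0,\dots,2T-1\}$ whose parity is that of the coordinate sum of $\pi(v)$. Choose the colours so that vertices on the same point have different colours. Put

$$\varphi(v)=\sum_{i=1}^\delta\pi_i(v)(2q)^{i-1}+(2q)^\delta\big(\tau(v)+4T\,\tau(v)^2\big),\qquad R=32\,T^3(2q)^\delta .$$

Then $0\leqslant\varphi(v)<R/2$. No carry occurs when two such numbers are added. Thus $\varphi(v_1)+\varphi(v_2)$ determines $\pi(v_1)+\pi(v_2)$, the sum of the two colours, and the sum of their squares. In particular, it determines the unordered pair of colours.

Let $\|\cdot\|$ be the Euclidean norm. For $v\in V'$ and $e=v_1v_2\in E'$, define

$$
\begin{aligned}
\alpha_v&=5R+\varphi(v), & b_v&=\delta q^2-\|\pi(v)\|^2,\\
\alpha_e&=13R-\varphi(v_1)-\varphi(v_2),\qquad & b_e&=\|\pi(v_1)\|^2+\|\pi(v_2)\|^2,
\end{aligned}
$$

and let $t=23R$. Each triple $\{v_1,v_2,e\}$ is then critical.

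Now let $\alpha(Y)=t$. Vertex sizes lie in $[5R,5.5R)$ and edge sizes in $(12R,13R]$. Four vertices have total size below $22R$, and five have at least $25R$, so $Y$ contains an edge. Two edges exceed $24R$, so it contains exactly one, say $e=v_1v_2$. The rest of $Y$ has size in $[10R,11R)$. It therefore consists of two vertices $v_3,v_4$, and

$$\varphi(v_3)+\varphi(v_4)=\varphi(v_1)+\varphi(v_2).$$

The two pairs have the same sum of positions. By the parallelogram law,

$$b(Y)=b^*-\tfrac12\Big(\|\pi(v_3)-\pi(v_4)\|^2-\|\pi(v_1)-\pi(v_2)\|^2\Big).$$

The two difference vectors are congruent modulo $2$, and $\pi(v_1)-\pi(v_2)$ is zero or a signed unit vector. Hence $b(Y)\leqslant b^*$, which is the promise.

Equality forces the two differences to agree up to sign. After renaming, $\pi(v_3)=\pi(v_1)$ and $\pi(v_4)=\pi(v_2)$. If these two points coincide, equality of the colour pairs gives $\{v_3,v_4\}=\{v_1,v_2\}$. Otherwise their coordinate sums have opposite parities, which forces $\tau(v_3)=\tau(v_1)$ and $\tau(v_4)=\tau(v_2)$. Again the two pairs of vertices are equal. □

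### 5.3 Analysis of the Reduction

**Theorem 5.4.** *Let $p\geqslant1$ be a fixed integer. A 3-CNF formula with $m$ clauses can be transformed in polynomial time into an instance of IKDP-$p$ that is a "Yes" instance if and only if the formula is satisfiable. All its numbers are $m^{O(1)}$, and*

$$\omega\leqslant m\,2^{O(\sqrt{\log m})}.$$

*If $p=1$, then also $U\leqslant m^2\,2^{O(\sqrt{\log m})}$. If $p\geqslant2$, then $W=\omega$ and $x^0$ contains a single item.*

*Proof.* We begin with a textbook reduction to vertex cover of bounded degree (compare Garey et al., 1976). Repeat literals so that each clause has exactly three. A variable with $r\geqslant1$ occurrences becomes a cycle of length $4r$, labelled alternately by its two literals. A clause becomes a triangle with one vertex per literal. Each triangle vertex is joined to a cycle vertex with the same literal, and no cycle vertex is used twice. The resulting graph $G=(V,E)$ has $15m$ vertices and maximum degree three.

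A vertex cover needs half of every cycle and two vertices of every triangle, hence at least $8m$ vertices. A cover of exactly this size selects all copies of one literal on each cycle. The vertex omitted from each triangle must carry a selected literal. Such a cover therefore exists if and only if the formula is satisfiable.

Apply Lemma 5.2. Subdividing an edge twice raises the vertex cover number by exactly one. So the formula is satisfiable if and only if $G'$ has a vertex cover of size at most

$$k=8m+\tfrac12(|V'|-|V|).$$

Apply Lemma 5.3. An element $e\in E'$ lies in only one critical set, so in a blocking set it can be replaced by an endpoint. The BDP instance with budget $k$ is thus equivalent to the formula. Finally, apply Lemma 5.1.

Since $\delta=O(\sqrt{\log m})$ and $q^\delta=2^{\delta^2}\leqslant m\,2^{O(\delta)}$, both $t$ and $|I|=O(Tq^\delta)$ are at most $m\,2^{O(\sqrt{\log m})}$. The stated bounds follow, using $U\leqslant(2|I|+1)t$ when $p=1$. □

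**Corollary 5.5.** *Let $p\geqslant1$ be a fixed integer.*

1. *IKP-$p$ is strongly **NP**-hard. It has no pseudo-polynomial time algorithm unless $\mathbf P=\mathbf{NP}$.*
2. *Let $\eta>0$. If IKP-$p$ is solvable in time $2^{O(\omega^\eta)}(n+C+W)^{O(1)}$, then 3-SAT with $m$ clauses is solvable in time $2^{m^{\eta+o(1)}}$. The same holds with $\omega^\eta$ replaced by $U^{\eta/2}$ if $p=1$, and by $W^\eta$ if $p\geqslant2$.*

*Proof.* Both statements follow from the bounds of Theorem 5.4. □

**Corollary 5.6.** *For every fixed integer $p\geqslant1$, IKDP-$p$ with binary input is $\Sigma_2^{\mathbf P}$-complete.*

*Proof.* For membership, guess $d\in\{0,\dots,2C\}^n$, check its cost, and test the optimality of $x^0$ with an **NP** oracle, as in Roland et al. (2011).

Grüne and Wulf (2025, Theorem 6) prove that the following problem is $\Sigma_2^{\mathbf P}$-complete: given a subset sum instance and $k$, is there a set of at most $k$ elements that meets every solution? Delete the numbers that are zero or exceed the target, and double the other numbers and the target. Apart from trivial cases, this is a BDP instance with $b=0$ and $b^*=0$. Lemma 5.1 applies. □

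## 6 Conclusion

For every fixed integer $p\geqslant1$, the inverse {0,1}-knapsack problem with integer profits is fixed-parameter tractable in the largest weight, with an exponent that is linear up to logarithmic factors. Weights of size $m^{1+o(1)}$ already encode 3-SAT with $m$ clauses. Unless $\mathbf P=\mathbf{NP}$, the pseudo-polynomial time algorithm of Roland et al. for $L_\infty$ therefore has no counterpart under any of these norms.

The results are theoretical, and the algorithms have not been implemented. Three questions remain.

- The reduction loses a factor $2^{O(\sqrt{\log m})}$, and we do not know whether this is necessary.
- Under $L_1$, the dependence on the capacity is not settled. Algorithm 1 has exponent $O(W\log W)$, whereas the reduction gives evidence only against exponents $W^{1/2-\varepsilon}$.
- Our sorting argument does not cover norms with item-dependent coefficients.
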